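# Pareto Curves or Support Functions? The Query Complexity of Cost-Constrained Planning with Linear Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree search for constrained Markov decision processes (CMDPs) can be organized around Pareto curves, and a natural way to scale it is to predict these curves. We study when this can work under exact linear function approximation. We assume one constraint, a simulator, a fixed number of actions, and the existence of a zero-cost policy.

Without constraints, a linear optimal value function is known to allow planning with polynomially many simulator calls. We show that this fails for Pareto curves. Even if the optimal payoff of every state under every threshold is linear in $d$ known features, planning to constant accuracy over horizon $T$ can require $2^{\Omega(\min\{d^{1/25},T^{1/6}\})}$ calls. The hard CMDPs have two actions, noisy final rewards, and no random transitions other than fair coin flips.

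For Lipschitz curves we find the boundary of tractability. Polynomially many calls suffice if the number of random transitions per episode is bounded by a constant, and they do not suffice if this number grows at any rate. In contrast, if the *support functions* of the Pareto sets are linear, polynomially many calls suffice under arbitrary transitions. Finally, a linear payoff and cost of one optimal policy are insufficient even in deterministic CMDPs. Our upper bounds count simulator calls, not running time.

## 1 Introduction

**Constrained Search and Prediction.** In a CMDP, an agent maximizes its expected payoff subject to a threshold on its expected cost. Threshold UCT (T-UCT), due to Kurečka et al. (2024), estimates a Pareto curve of cost-payoff trade-offs in each node of a search tree. It uses these curves to divide the threshold among the outcomes of an action.

The guarantee proved for T-UCT is asymptotic and relies on visiting every history. Some exponential dependence on the horizon is unavoidable for search alone (Kearns, Mansour, and Ng 2002). Kurečka et al. propose, as the next step, to add function approximators of Pareto sets. We ask whether such approximators can remove the exponential dependence, and what they should predict.

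**Three Things to Predict.**

- A *point* predictor returns one payoff and one cost per state. This idealizes the predictors of RAlph (Brázdil et al. 2020) and ConstrainedZero (Moss et al. 2024).
- A *curve* predictor returns the best payoff as a function of the state and the threshold. This is the object T-UCT needs at a new leaf, and it is the value function of a budgeted MDP (Boutilier and Lu 2016; Carrara et al. 2019).
- A *support* predictor returns the best value of payoff minus $\lambda$ times cost, as a function of the state and $\lambda$. This is common in multi-objective learning (Barrett and Narayanan 2008; Yang, Sun, and Narasimhan 2019).

The last two describe the same convex set, and each is obtained from the other by a Legendre transform. One might therefore expect the choice between them to be a matter of convenience.

**Limitations of previous results.** The basic test of a prediction target is *realizability*: the target is a linear function of known features, with unknown coefficients. For unconstrained MDPs with a fixed number of actions, TensorPlan (Weisz et al. 2021) shows that a realizable optimal value function gives polynomial query complexity. The exponential lower bound of Weisz, Szepesvári, and György (2022) needs a number of actions that grows polynomially.

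Neither result settles the constrained case. Guarantees for CMDPs use more structure, such as linear dynamics (Liu, Yang, and Vaswani 2025) or linear action values for all policies (Tian, Yang, and Szepesvári 2024).

**Our contributions.** When all costs are zero, the three targets reduce to the optimal value function. We show that one constraint separates all three. The table assumes a fixed number of actions, a zero-cost policy from each state, and Lipschitz curves. The *chance depth* is the largest number of random transitions in an episode.

| Linear object | Bounded chance depth | Unrestricted chance depth |
|---|---|---|
| Point | exponential (Theorem 2) | exponential (Theorem 2) |
| Curve | polynomial (Theorem 4) | **exponential (Theorem 1)** |
| Support function | polynomial (Theorem 3) | polynomial (Theorem 3) |

Theorem 1 is the main result. Its source of hardness is the operation at the center of T-UCT, the division of a threshold between two outcomes. The theorem also gives a superpolynomial bound for every unbounded chance depth, so the restriction in Theorem 4 is necessary.

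**Further related work.** Our main construction borrows its outer structure from Weisz, Amortila, and Szepesvári (2021) and Weisz, Szepesvári, and György (2022). This structure consists of a hidden vector, rounds with shrinking polynomial values, and noise that conceals the final reward. The new ingredient is a pair of mirrored menus behind a coin flip. It implements a choice among many options with two actions, while keeping the whole Pareto curve of every state linear.

Our algorithm follows the optimistic generate-and-test scheme of TensorPlan. Theorem 3 essentially combines that scheme with standard Lagrangian mixing (Altman 1999; Le, Voloshin, and Yue 2019). Theorem 4 needs a new test, suggested by the description of convex envelopes as solutions of obstacle problems (Oberman 2007). The use of almost orthogonal features in Theorem 2 follows Du et al. (2020).

## 2 Preliminaries

**Definition 1.** A *CMDP* has a finite set of states and an initial state $s_0$. Each nonterminal state has between one and $A$ actions. Playing action $a$ in state $s$ yields a random successor $s'$, reward $r$, and cost $c\ge0$, with a joint law that depends only on $(s,a)$. We assume the following.

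- Every path, from any state, reaches a terminal state within $T$ steps.
- Along every path, $\sum c\le1$ and $\sum|r|\le1$.
- From every state, some policy has zero cost.

Discount factors can be absorbed into time-dependent rewards and costs. Policies may be randomized and history-dependent. We write $\mathit{Payoff}_\pi(s)$ and $\mathit{Cost}_\pi(s)$ for the expected totals from $s$. The achievable pairs form the convex hull of the pairs of deterministic policies (Altman 1999).

**Chance depth.** Some actions are marked as *chance actions*, and the planner sees the marks. Every unmarked action has a single successor, although its reward and cost may be noisy. The *chance depth* is the largest number of chance actions on a path.

**Curves and support functions.** For $x\in[0,1]$ and $\lambda\ge0$, let

$$V(s,x)=\max\{\mathit{Payoff}_\pi(s):\mathit{Cost}_\pi(s)\le x\},$$

$$U(s,\lambda)=\max_\pi\big(\mathit{Payoff}_\pi(s)-\lambda\,\mathit{Cost}_\pi(s)\big)=\max_{x\in[0,1]}\big(V(s,x)-\lambda x\big).$$

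The *Pareto curve* $V(s,\cdot)$ is concave, nondecreasing, and piecewise linear. The *support function* satisfies $|U|\le1$ and

$$U(s,\lambda)=\max_a q(s,a,\lambda),\qquad q(s,a,\lambda)=\mathbb E[r-\lambda c+U(s',\lambda)\mid s,a]. \tag{1}$$

**Definition 2.** Let features $\phi\in\mathbb R^d$ have Euclidean norm at most $1$ and vanish at terminal states. Let parameters have norm at most $R$, where $R\ge1$. A CMDP with threshold $\Delta\in[0,1]$ is

- *curve-realizable* if, for some $\theta^*$, $V(s,x)=\langle\phi(s,x),\theta^*\rangle$ for all $s,x$;
- *support-realizable* if, for some $\theta^*$, $U(s,\lambda)=\langle\phi(s,\lambda),\theta^*\rangle$ for all $s,\lambda$;
- *point-realizable* if there are $\theta_c,\theta_r$ and a memoryless policy $\pi$, optimal for $(s_0,\Delta)$, such that for all $s$,
$$\mathit{Cost}_\pi(s)=\langle\phi(s),\theta_c\rangle,\qquad \mathit{Payoff}_\pi(s)=\langle\phi(s),\theta_r\rangle=V(s,\mathit{Cost}_\pi(s)).$$

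**Problem statement.** A *planner* controls one episode. Between steps it may call a simulator, which returns a fresh outcome of a chosen pair $(s,a)$. The planner is *$\varepsilon$-sound*, for $\varepsilon\in(0,1]$, if its expected cost is at most $\Delta+\varepsilon$ and its expected payoff is at least $V(s_0,\Delta)-\varepsilon$. We count its worst-case number of calls per episode.

In our lower bounds, the planner knows all features and may query any state. Our algorithm only queries, and reads the features of, states it has already seen.

## 3 Linear Pareto Curves Are Not Enough

**Theorem 1.** *For all integers $n\ge2$ and $k\ge1$, there is a family of CMDPs with these properties:*

1. *They have at most two actions per state, chance depth at most $k$, and horizon $T=O(kn^5)$. Every random transition is a fair coin flip.*
2. *All their Pareto curves are $2$-Lipschitz.*
3. *They are curve-realizable with one common feature map, where $d=O(n^{25})$ and $R=\sqrt d$.*
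4. *Every planner that is $\frac1{100}$-sound on the family for $\Delta=\frac18$ needs at least*
$$\tfrac1{150}\min\{e^{n/60},\,n^{6k}\}-T$$
*simulator calls.*

Taking $k=n$ gives the bound $2^{\Omega(\min\{d^{1/25},T^{1/6}\})}$. Any $k\le n$ that tends to infinity with $n$ gives a bound superpolynomial in $d$, $T$, and $R$. We have not optimized the exponents.

We describe the family here and prove the theorem in Appendix A.2.

**Overall structure.** The family is indexed by a hidden vector $z\in\{\pm1\}^p$. In each round, the agent writes a word $y$ bit by bit. The word is worth a multiple of $g(t)$, where $t=\langle y,z\rangle$ and $g$ is a convex quartic. Without knowledge of $z$, the agent almost always gets $|t|\le B$, for a number $B$ much smaller than $p$.

In this range, $g(t)$ is the maximum of the tangents of $g$ at $-B,\dots,B$. These tangents are affine in $z$ and far smaller than $g(p)$. Each can therefore serve as the prize of a further round with much lower stakes. After $k$ rounds, the prize is lost in noise.

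The difficulty is to take the maximum over tangents while keeping all curves linear. We list the tangents in a menu at different costs. The curve of the menu is linear, but the best item sits at a cost that depends on $z$. We therefore flip a coin between the menu and its mirror image. The two best items then have an average cost that does not depend on $z$. A second action dominates the rest of the coin's curve.

**Parameters.** Put

$$B=n^3,\quad p=30n^5,\quad P=p+2B,\quad g(t)=\Big(\frac{t+2B}{P}\Big)^4,\quad W_m=\tfrac18(81B^2)^{-m}.$$

Thus $0\le g\le1$ on $[-p,p]$ and $g(p)=1$. For $b\in\mathbb R^p$ with $\|b\|_\infty\le\frac1{4p}$, let

$$\ell_b(z)=\tfrac12+\langle b,z\rangle\in[\tfrac14,\tfrac34].$$

For a word $y\in\{\pm1\}^i$ with $0\le i\le p$, let $y\circ z=(y_1,\dots,y_i,z_{i+1},\dots,z_p)$ and

$$\sigma_z(b,y)=\ell_b(y\circ z)\,g(\langle y\circ z,z\rangle)\in[0,\tfrac34].$$

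For the empty word, $\sigma_z(b,\emptyset)=\ell_b(z)$. We call $y$ *exposed* if $\big|\sum_{l\le i}y_lz_l\big|>B$.

**The CMDP $\mathcal C_z$.** We specify each step by its cost and its *gain*, and define the reward as their sum. Both are zero unless stated otherwise. The initial state is $\mathrm{word}(0,0,\emptyset)$.

*Flat states.* In $\mathrm{flat}(m)$, both actions end the episode. One has cost $0$ and the other has cost $2W_m$.

*Word states.* For $m<k$, the actions of $\mathrm{word}(m,b,y)$ are as follows.

- If $y$ is exposed, the first action leads to $\mathrm{flat}(m)$. The second ends the episode with cost $W_m$ and gain $W_m\sigma_z(b,y)$.
- If $y$ is not exposed and $|y|<p$, the two actions append $+1$ or $-1$ to $y$.
- If $y$ is not exposed and $|y|=p$, the first action leads to $\mathrm{flat}(m)$. The second is the coin described below.

The second action is marked as a chance action whenever $|y|=p$, so the marks do not depend on $z$.

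*Menus and the coin.* Fix $(m,b,y)$ with $|y|=p$. Put $w=W_{m+1}$ and $H=W_m\ell_b(y)$. For each item $j\in\{-B,\dots,B\}$, define

$$x_j=w\,\frac{(j+2B)^3-B^3}{B^2},\qquad o_j=H\big(g(j)-jg'(j)\big)-\frac w2,\qquad b_j=\frac{Hg'(j)}{w}\,y.$$

The positions $x_j$ increase from $0$ to $X=26Bw$ in steps of at least $3w$. The vectors $b_j$ are admissible because $p^3=27000B^5$ and

$$\|b_j\|_\infty\le\tfrac34\cdot81B^2\cdot\frac{108B^3}{P^4}\le\frac{6561}{27000\,p}<\frac1{4p}.$$

There are two menus. Item $j$ has position $x_j$ in the first menu and $X-x_j$ in the second. Each menu has one state per item and is traversed in order of increasing position.

At item $j$, the action *take* has gain $o_j$ and leads to $\mathrm{word}(m+1,b_j,\emptyset)$. Except at the last item, the action *skip* moves to the next item, at a cost equal to the difference of the two positions. The coin has cost $W_m-X/2-w>0$ and leads to the first item of either menu with probability $\frac12$.

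*Final states.* In $\mathrm{word}(k,b,\emptyset)$, the first action leads to $\mathrm{flat}(k)$. The second ends the episode with cost $W_k$ and a random gain in $\{\pm\frac12\}$ of mean $W_k\ell_b(z)$.

The state set contains all these states, for all vectors $b$ generated from $b=0$, whether or not they are reachable under $z$. It is finite and independent of $z$.

**Point predictors.** Predicting a single point fails for a simpler reason. The proof is in Appendix A.1.

**Theorem 2.** *For every $T\ge2$, there is a family of noise-free deterministic CMDPs with two actions, horizon $T$, and $1$-Lipschitz curves that is point-realizable with common features, $d=O(T^4)$, and $R\le\sqrt d$. Every planner that is $\frac1{100}$-sound on this family for $\Delta=\frac58$ needs at least $2^{T-4}-1$ calls.*

## 4 Planning with Polynomial Tests

**Theorem 3.** *There is a planner that is $\varepsilon$-sound on all support-realizable CMDPs and makes $(2dTR/\varepsilon)^{O(A)}$ calls.*

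**Theorem 4.** *Let $\Lambda\ge1$. There is a planner that is $\varepsilon$-sound on all curve-realizable CMDPs with $\Lambda$-Lipschitz curves and chance depth at most $k$. It makes at most $(2dTR\Lambda/\varepsilon)^{(CA)^{k+1}}$ calls, where $C$ is an absolute constant.*

One algorithm gives both results. The proofs are in Appendix A.3.

**Overall structure.** We solve the scalarized problem for a grid of multipliers $\lambda\in[0,L]$ and mix the resulting policies. In the support case, set $L=5/\varepsilon$, ignore all marks, and put $k=0$. In the curve case, set $L=\max\{\Lambda,5/\varepsilon\}$.

Fix $\lambda$ and an accuracy $\varepsilon'\in(0,1]$. Put

$$\alpha=\frac{\varepsilon'}{5T},\qquad G=2R+L+1,\qquad\beta=\frac{\alpha}{2G}.$$

Let $\mathcal X=\{0,h,2h,\dots,1\}$. The parameters $h,\nu,\delta,K$ are set in the appendix.

**Hypotheses.** In the support case, a parameter $\theta$ predicts $U_\theta(s)=\langle\phi(s,\lambda),\theta\rangle$. In the curve case, it predicts

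$$V_\theta(s,x)=\langle\phi(s,x),\theta\rangle,\qquad U_\theta(s)=\max_{x\in\mathcal X}\big(V_\theta(s,x)-\lambda x\big).$$

For an unmarked action, put $q_\theta(s,a)=\mathbb E[r-\lambda c+U_\theta(s')\mid s,a]$. For a marked action, put $q_\theta(s,a)=q(s,a,\lambda)$. This true value is estimated by recursive calls at smaller chance depth. In all cases, $|U_\theta(s)-q_\theta(s,a)|\le G$.

**Action selection.** The policy $\pi_\theta$ uses fresh samples to estimate all $q_\theta(s,a)$ within $\alpha$, with probability at least $1-\delta$. It plays an action with the largest estimate. It raises an *alarm* if $U_\theta(s)$ exceeds that estimate by more than $2\alpha$. A *segment* follows $\pi_\theta$ until the episode ends or one marked action has been played.

> **Algorithm 1:** $\mathrm{Solve}(s,\lambda,\varepsilon')$
>
> 1. Set $\Theta\leftarrow\{\theta:\|\theta\|\le R\}$.
> 2. Repeat at most $K$ times, while $\Theta\neq\emptyset$:
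>    - Choose $\theta\in\Theta$ maximizing $U_\theta(s)$.
>    - Simulate $\lceil\beta^{-1}\ln(1/\delta)\rceil$ segments of $\pi_\theta$ from $s$.
>    - If there is no alarm, return $U_\theta(s)$ and $\pi_\theta$.
>    - Otherwise, build a test $\Psi$ at a state that raised an alarm.
>    - Set $\Theta\leftarrow\{\theta'\in\Theta:|\Psi(\theta')|\le\nu\}$.
> 3. Return $0$ and an arbitrary policy.

**The support test.** Let $\hat q_{\theta'}(s,a)$ be the average of $r-\lambda c+U_{\theta'}(s')$ over fresh samples. It is affine in $\theta'$. As in TensorPlan, we use

$$\Psi(\theta')=\prod_a\big(U_{\theta'}(s)-\hat q_{\theta'}(s,a)\big). \tag{2}$$

**The curve test.** In the curve case, $U_{\theta'}$ is a maximum of many affine functions, so (2) is not a polynomial. We use a different fact: wherever a Pareto curve bends, it touches the curve of some action.

For an unmarked action $a$, let $s_a$ be its successor. Let $\hat r_a$ and $\hat c_a\in\mathcal X$ estimate its mean reward and cost. Define

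$$Q_{\theta'}(a,x)=\hat r_a+V_{\theta'}\big(s_a,(x-\hat c_a)_+\big)-L(\hat c_a-x)_+.$$

For a marked action, take an $h$-dense set $\mathcal L\subset[0,L]$ of size $O(L/h)$ that contains $\lambda$. With estimates $\hat q$ of the true values in (1), define

$$Q_{\theta'}(a,x)=\min_{\lambda'\in\mathcal L}\big(\hat q(s,a,\lambda')+\lambda'x\big).$$

This does not depend on $\theta'$. The bend at an interior grid point is

$$\kappa_{\theta'}(x)=\frac{2V_{\theta'}(s,x)-V_{\theta'}(s,x-h)-V_{\theta'}(s,x+h)}{h},$$

and we put $\kappa_{\theta'}(0)=\kappa_{\theta'}(1)=1$.

Let $\theta$ be the current hypothesis. Let $Z$ consist of the grid points that maximize $V_\theta(s,x)-\lambda'x$ over $\mathcal X$ for some real $\lambda'$ with $|\lambda'-\lambda|\le\alpha/4$. The test is

$$\Psi(\theta')=\sum_{x\in Z}\kappa_{\theta'}(x)\prod_a\big(V_{\theta'}(s,x)-Q_{\theta'}(a,x)\big). \tag{3}$$

It does not require the predicted curves to be concave.

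**Discussion.** Adding the threshold to the state turns a CMDP into an MDP whose value function is $V$. However, the division of the threshold then becomes part of the action. Theorem 1 shows that this extra choice matters even when there are only two outcomes.

The Legendre transform preserves information but does not preserve linearity. Indeed, Theorems 1 and 3 imply that any common features for the support functions of the hard family with $k=n$ must have $dR\ge2^{\Omega(n)}$.

Algorithm 1 is not computationally efficient. Already without constraints, linear realizability does not give polynomial running time unless $\mathrm{NP}=\mathrm{RP}$ (Kane et al. 2022).

## 5 Conclusion and Future Work

With one constraint and a fixed number of actions, the choice of prediction target decides whether linear realizability gives polynomial query complexity. Support functions suffice. Lipschitz curves suffice precisely when the chance depth is bounded. Single points do not suffice. These are worst-case results for linear predictors, and they make no claim about neural predictors on particular benchmarks.

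Two questions remain open. The exponent in Theorem 4 is exponential in the chance depth, while Theorem 1 only forces it to be linear. We also do not know whether unbounded chance depth becomes tractable when the curves of both states and state-action pairs are realizable.

## A Appendix

### A.1 Necessity to Predict More Than a Point

*Proof of Theorem 2.* Let $D=T-1$ and hide a word $z\in\{\pm1\}^D$. The nonterminal states are the words of length at most $D$, and $s_0$ is the empty word. At a word shorter than $D$, the two actions append a sign, with zero reward and cost.

At a word $y$ of length $D$, both actions end the episode. The first has reward and cost $0$. The second has reward and cost $1$ if $y=z$, and $\frac12$ otherwise. Since reward always equals cost, the curves are $1$-Lipschitz and every policy is optimal for the cost it incurs.

Put $\rho=1/(16D)$. Choose unit vectors $u_y$, one per word, with $|\langle u_y,u_{y'}\rangle|\le\rho$ for $y\ne y'$. By Hoeffding's inequality and a union bound, normalized random sign vectors of dimension $O(D^3)$ have this property with positive probability. For $|y|=i$, define

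$$v(y)=v_0(y)+\big(\tfrac38+2\rho i\big)\langle u_y,u_{z_1\dots z_i}\rangle,\qquad v_0(y)=\tfrac14+2\rho\sum_{l\le i}y_l.$$

Use one feature for $v_0$ and one block of features for each length. Then $v$ is linear in $d=O(D^4)$ features that do not depend on $z$. The feature vectors have norm at most $1$, and the parameter has norm $\sqrt{D+2}\le\sqrt d$.

We check that $v(y)$ lies between the values of the two actions at $y$. If $y$ is not a prefix of $z$, then $|v(y)-v_0(y)|\le\rho/2$. There are three cases.

- Let $|y|<D$, with $y$ not a prefix of $z$. Its children have values within $\rho/2$ of $v_0(y)\pm2\rho$, so they bracket $v(y)$.
- Let $y$ be a proper prefix of $z$. The correct child has value at least $v(y)$. The other has value at most $v_0(y)+\frac52\rho\le v(y)$.
- Let $|y|=D$. Since $v_0\in[\frac18,\frac38]$, we have $v(y)\in[0,\frac12]$ for $y\ne z$, and $v(z)\in[0,1]$.

By backward induction, some memoryless randomized policy has payoff and cost $v$ at every state. At the root, $v=\frac58$, so this policy is optimal for $\Delta=\frac58$.

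Now draw $z$ uniformly. Until the state $z$ is queried, all answers are independent of $z$. A planner with $N$ calls therefore ends in $z$ with probability at most $(N+1)2^{-D}$. Its expected payoff is at most $\frac12+(N+1)2^{-D-1}$. Soundness forces $N+1\ge0.23\cdot2^D\ge2^{T-4}$. ∎

### A.2 Proofs for the Main Lower Bound

Fix $z$. The *profile* $f_s(c)$ of a state is the largest expected gain among policies with expected cost exactly $c$. It is a concave function on the interval of achievable costs.

The profile of a state is the least concave majorant of the profiles of its actions. A deterministic action translates the profile of its successor. The coin averages one point from the profile of each menu, takes the best such average at each cost, and translates the result.

The *tent* of half-width $W$ and slope $\sigma\ge0$ is the function $c\mapsto\sigma(W-|c-W|)$ on $[0,2W]$. We begin with the menus.

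**Lemma 1.** *Fix $(m,b,y)$ with $m<k$ and $|y|=p$, and put $t=\langle y,z\rangle$. Suppose that each $\mathrm{word}(m+1,b_j,\emptyset)$ has as its profile the tent of half-width $w$ and slope $\ell_{b_j}(z)$. Then:*

*(a) The profile of each state of the two menus has a domain $[0,M_s]$ independent of $z$. Its slopes lie in $[-\frac34,\frac34]$, and its value at each fixed cost is affine in $z$.*

*(b) If $|t|\le B$, the profile $F$ of the coin is defined on a subinterval of $[0,2W_m]$ and satisfies*
$$F(c)\le Hg(t)-\ell_b(y)g(B)\,|c-W_m|,$$
*with equality at $c=W_m$.*

*Proof.* Consider the first menu, and measure cost from its first item. Item $j$ contributes a translated tent with feet $(x_j,o_j)$ and $(x_j+2w,o_j)$. Its apex lies at cost $x_j+w$ and has height

$$o_j+w\,\ell_{b_j}(z)=H\tau_j,\qquad\tau_j=g(j)+g'(j)(t-j).$$

We have

$$\tau_{j+1}-\tau_j=\int_j^{j+1}g''(u)(t-u)\,du=\big(g'(j+1)-g'(j)\big)(t-\xi_j),$$

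where $\xi_j$ is the mean of the density proportional to $g''$ on $[j,j+1]$. On this interval, $g''$ varies by a factor of at most $(1+1/B)^2\le2$. The density is therefore at least $\frac12$, and $\xi_j\in[j+\frac14,j+\frac34]$.

By the definition of $x_j$, the slope between apexes $j$ and $j+1$ equals

$$\mu(t-\xi_j),\qquad\mu=\frac{4HB^2}{P^4w}=4\ell_b(y)g(B).$$

These slopes decrease with $j$. Their absolute values are at most $\mu P\le243B^4/p^3<\frac14$, whereas every tent has slope at least $\frac14$.

Take the state of any item. Draw the polygon from the left foot of its tent, through the apexes of all remaining items, to the right foot of the last tent. By the slope bounds, this polygon is concave and lies above each of these tents. All its vertices belong to the tents. Hence it is their least concave majorant, and after a horizontal shift it is the profile of the state.

The costs of its vertices do not depend on $z$, and their heights are affine in $z$. The second menu is the mirror image of the first, so the same argument applies to it. This proves (a).

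For (b), note that the integer $t$ is an item and $\tau_t=g(t)$. Let $f_+$ and $f_-$ be the profiles at the starts of the two menus. The slope of $f_+$ immediately left of apex $t$ is at least $\mu/4$, and the slope immediately right of it is at most $-\mu/4$. This also holds for $t=\pm B$, since tents have slope at least $\frac14\ge\mu/4$. By concavity and symmetry,

$$f_+(c)\le Hg(t)-\tfrac\mu4\,|c-x_t-w|,$$
$$f_-(c)\le Hg(t)-\tfrac\mu4\,|c-(X-x_t)-w|,$$

with equality at the two apexes. Their average cost is $X/2+w$, whatever the value of $t$. Adding the cost of the coin gives exactly $W_m$. Averaging the two bounds and applying the triangle inequality gives the bound on $F$.

Finally, the domain of $F$ is centered at $W_m$ and has radius $(13B+1)w\le W_m$. ∎

**Lemma 2.** *The profile of every state $\mathrm{word}(m,b,y)$ is the tent of half-width $W_m$ and slope $\sigma_z(b,y)$.*

*Proof.* We use backward induction on $m$ and, within a round, on $|y|$.

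At a final or exposed state, the first action has profile zero on $[0,2W_m]$. The second supplies the required apex, which has nonnegative height. The claim follows.

Next, let $y$ be an unexposed word of length $p$. Then $|t|\le B$, so

$$\sigma_z(b,y)=\ell_b(y)g(t)\le\ell_b(y)g(B),\qquad Hg(t)=W_m\sigma_z(b,y).$$

By Lemma 1(b), the profile of the coin lies below the required tent and contains its apex. The first action supplies both feet.

Finally, let $y$ be unexposed with $|y|=i<p$. Both successors have tents of half-width $W_m$. Appending $z_{i+1}$ leaves $\sigma_z$ unchanged, so it suffices to show that appending $-z_{i+1}$ does not increase it.

This choice changes one coordinate of $y\circ z$. It changes $\ell_b(y\circ z)$ by at most $\frac1{2p}$, and hence multiplies it by at most $1+2/p$. It also decreases $t'=\langle y\circ z,z\rangle$ by $2$. Since $y$ is unexposed, $t'\ge1-B$, and so $2\le t'+2B\le2p$. Thus $g(t')$ is multiplied by

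$$\Big(1-\frac2{t'+2B}\Big)^4\le(1-1/p)^4.$$

The product of the two factors is at most $e^{2/p-4/p}\le1$. ∎

**Lemma 3.** *The CMDPs $\mathcal C_z$ satisfy Definition 1 and items 1–3 of Theorem 1.*

*Proof.* A round takes at most $p+2B+2$ steps and contains at most one chance action. This gives item 1.

By backward induction, every path from a word state of round $m$ costs at most $2W_m$. Indeed, a path through the coin costs at most $(W_m-X/2-w)+X+2w\le2W_m$. The same bound holds from the menu states of that round. Also,

$$\big|H\big(g(j)-jg'(j)\big)\big|\le189\,(B/P)^4\,W_m\le189\cdot30^{-4}\,W_m. \tag{4}$$

A path has at most one nonzero gain in round $m<k$, and its absolute value is at most $W_m$. Since $\sum_mW_m\le\frac14$, absolute gains sum to at most $\frac34$, including the final one. Costs sum to at most $\frac14$, so absolute rewards sum to at most $1$.

By Lemmas 1 and 2, every profile has a domain $[0,M_s]$ independent of $z$ and slopes in $[-\frac34,\frac34]$. In particular, zero cost is achievable. The payoff $c+f_s(c)$ increases with $c$, so

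$$V(s,x)=c+f_s(c)\quad\text{for }c=\min\{x,M_s\}.$$

This curve is $2$-Lipschitz.

For a word of length $i$, both $\ell_b(y\circ z)$ and $\langle y\circ z,z\rangle=\sum_{l\le i}y_lz_l+p-i$ are affine in $z$. Hence, for every fixed $(s,x)$, the value $V(s,x)$ is a polynomial of degree at most five on the cube:

$$V(s,x)=\sum_{|I|\le5}\phi_I(s,x)\prod_{l\in I}z_l.$$

Take the coefficients as features and the monomials as the coordinates of $\theta^*$. Then $d=O(p^5)=O(n^{25})$ and $\|\theta^*\|=\sqrt d$. Parseval's identity and $|V|\le1$ give $\|\phi(s,x)\|\le1$. ∎

It remains to show that the simulator reveals almost nothing.

*Proof of Theorem 1.* By Lemma 2, the initial state has the tent of half-width $\frac18$ and slope $\frac12$. Thus $V(s_0,\frac18)=\frac18+\frac1{16}$. A $\frac1{100}$-sound planner has expected gain at least $\frac1{16}-\frac2{100}=0.0425$ on every $\mathcal C_z$.

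Define a reference process with the same states, in which no word is exposed and the final random gains have mean zero. It does not depend on $z$. By (4), the expected gain of any planner in this process is at most $\frac14\cdot189\cdot30^{-4}<10^{-4}$.

Draw $z$ uniformly. Run a planner with at most $N$ calls on both $\mathcal C_z$ and the reference process, using the same features and internal randomness. Each run has at most $N+T$ interactions, counting calls and real steps. We can couple the runs so that they agree until an interaction occurs at an exposed word state or a final random gain differs.

The reference run is independent of $z$. By Hoeffding's inequality, any given interaction of that run is at an exposed word with probability at most $2e^{-B^2/(2p)}=2e^{-n/60}$. A final gain can be coupled to differ with probability at most $W_k\le n^{-6k}$. Total gains lie in $[-1,1]$, so

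$$0.0425\le10^{-4}+2(N+T)\big(2e^{-n/60}+n^{-6k}\big).$$

Hence $N+T\ge\frac1{150}\min\{e^{n/60},n^{6k}\}$. ∎

### A.3 Proofs for the Algorithm

The first lemma is a packing form of the eluder-dimension bound for linear classes (Russo and Van Roy 2013).

**Lemma 4.** *Let $\Psi_1,\dots,\Psi_K$ belong to a space of functions of dimension at most $N$. Suppose that points $\theta_1,\dots,\theta_K$ satisfy*

- *$|\Psi_i(\theta_j)|\le M$ for all $i,j$;*
- *$|\Psi_i(\theta_i)|\ge\eta>0$ for all $i$;*
- *$|\Psi_i(\theta_j)|\le\eta/(2K)$ for $i<j$.*

*Then $2^K\le(1+4KM/\eta)^N$.*

*Proof.* The columns of the matrix $(\Psi_i(\theta_j))_{i,j}$ span a space of dimension at most $N$. Their $2^K$ subset sums have maximum norm at most $KM$.

Take two distinct subsets, and let $i$ be the smallest index on which they differ. Their sums differ in coordinate $i$ by at least $\eta/2$. The open balls of radius $\eta/4$ around the sums are therefore disjoint and lie in a ball of radius $KM+\eta/4$. Comparing volumes within the column space proves the claim. ∎

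We now set the parameters:

$$N=(d+1)^{A+1},\quad\eta=(\alpha/2)^{A+1},\quad\nu=4G^{A+1}h,\quad M=4G^{A+1}/h^2.$$

Let $K$ be the least positive integer with $2^K>(1+4KM/\eta)^N$. Then $K=O(N\log(NM/\eta))$, which grows only logarithmically in $1/h$. We can therefore choose an integer $1/h=(dG/\alpha)^{O(A)}$ such that $2K\nu\le\eta$. This also gives $(L+1)h\le\alpha/4$.

Call a test *accurate* if all its estimates are within $h$ of their targets. For (2), we require this only at the current hypothesis $\theta$ and at $\theta^*$.

**Lemma 5.** *Suppose that $U_\theta(s)-\max_aq_\theta(s,a)\ge\alpha$. An accurate test at $s$ is a polynomial of degree at most $A+1$ such that*

$$\Psi(\theta)\ge\eta,\qquad|\Psi(\theta^*)|\le\nu,\qquad|\Psi(\theta')|\le M\ \text{ for }\|\theta'\|\le R.$$

*Proof.* In (2), every factor is affine and bounded in absolute value by $G$. At $\theta$, every factor is at least $\alpha/2$. At $\theta^*$, equation (1) shows that some factor has absolute value at most $h$. This settles the support case.

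For (3), write $\Gamma_{\theta'}(a,x)=V_{\theta'}(s,x)-Q_{\theta'}(a,x)$. Both $\Gamma$ and $\kappa$ are affine in $\theta'$. On the ball, $|\Gamma|\le G$ and $|\kappa|\le4R/h$. There are at most $2/h$ grid points. This gives the degree and the bound $M$.

*The value at $\theta$.* For every action and every $x\in\mathcal X$,

$$Q_\theta(a,x)-\lambda x\le q_\theta(s,a)+(L+1)h\le U_\theta(s)-\tfrac34\alpha.$$

For an unmarked action, the first inequality holds because $\lambda\le L$ bounds the left side by $\hat r_a-\lambda\hat c_a+U_\theta(s_a)$. For a marked action, it holds because $\lambda\in\mathcal L$.

For $x\in Z$, the definition of $Z$ gives $V_\theta(s,x)-\lambda x\ge U_\theta(s)-\alpha/4$. Hence $\Gamma_\theta(a,x)\ge\alpha/2$ for all $a$.

If an interior point $x$ is a maximizer for $\lambda'$, then $\lambda'$ is at least the grid slope to the right of $x$ and at most the grid slope to its left. So $\kappa_\theta(x)\ge0$ on $Z$, and the multipliers served by $x$ lie in an interval of length $\kappa_\theta(x)$.

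Either $Z$ contains an endpoint, or these intervals cover $[\lambda-\alpha/4,\lambda+\alpha/4]$. In both cases, $\sum_{x\in Z}\kappa_\theta(x)\ge\alpha/2$. Therefore $\Psi(\theta)\ge\eta$.

*The value at $\theta^*$.* The true bends are nonnegative. By telescoping, they sum to at most $\Lambda+2\le G$. It suffices to show that whenever $\kappa_{\theta^*}(x)>0$, some action satisfies

$$|\Gamma_{\theta^*}(a,x)|\le4Lh. \tag{5}$$

Indeed, this gives $|\Psi(\theta^*)|\le G\cdot4Lh\cdot G^{A-1}\le\nu$.

If $x$ is interior, the curve has a breakpoint $x^\circ$ within $h$ of $x$. A breakpoint is an extreme point of the set of achievable pairs, so a deterministic policy attains it. If $x\in\{0,1\}$, put $x^\circ=x$; here too, some deterministic policy is optimal. Let $a$ be the first action of this policy.

Suppose that $a$ is unmarked, with mean reward $r_a$ and mean cost $c_a$. Then $x^\circ\ge c_a$ and

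$$V(s,x^\circ)=r_a+V(s_a,x^\circ-c_a).$$

The function $u\mapsto V(s_a,u_+)-L(-u)_+$ is $L$-Lipschitz. Thus $|\Gamma_{\theta^*}(a,x)|\le Lh+h+2Lh$, which proves (5).

Suppose that $a$ is marked, and let

$$\bar Q(u)=\min_{\lambda'\in[0,L]}\big(q(s,a,\lambda')+\lambda'u\big).$$

The policy above shows that $\bar Q(x^\circ)\ge V(s,x^\circ)$. Conversely, choose $\lambda'\in[0,\Lambda]$ to be a supergradient of $V(s,\cdot)$ at $x^\circ$. Then

$$\bar Q(x^\circ)\le U(s,\lambda')+\lambda'x^\circ=V(s,x^\circ).$$

The function $\bar Q$ is $L$-Lipschitz, and the minimized expression is $1$-Lipschitz in $\lambda'$. Hence $Q_{\theta^*}(a,x)$ is within $2h$ of $\bar Q(x)$, and $|\Gamma_{\theta^*}(a,x)|\le2Lh+2h$. This proves (5). ∎

For a policy run for one segment from $s$, define

$$J=\mathbb E\Big[\sum(r-\lambda c)+U(s_{\mathrm{end}},\lambda)\Big],$$

where $s_{\mathrm{end}}$ is the last state of the segment. Then $-1-L\le J\le U(s,\lambda)$.

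**Lemma 6.** *Suppose that every path from $s$ has at most $k$ marked actions. With probability at least $1-\varepsilon'$, the call $\mathrm{Solve}(s,\lambda,\varepsilon')$ returns a number within $\varepsilon'$ of $U(s,\lambda)$ and a policy with $J\ge U(s,\lambda)-\varepsilon'$. The call and one segment of its policy use at most $(2dTRL/\varepsilon')^{(C'A)^{k+1}}$ simulator calls, for an absolute constant $C'$.*

*Proof.* We use induction on $k$. Put $E=2dTRL/\varepsilon'$ and $S=\lceil\beta^{-1}\ln(1/\delta)\rceil$. Choose $\delta=E^{-O(A)}$ so that

$$T\delta\le\beta,\qquad K(ST+2)\delta\le\varepsilon'.$$

*Estimates.* Each action selection and each test can be made accurate with probability at least $1-\delta$. For unmarked actions, Hoeffding's inequality shows that $E^{O(A)}$ samples suffice. To obtain $\hat c_a$, we estimate the cost within $h/2$ and round to the grid.

For a marked action, we sample $E^{O(A)}$ outcomes. At each successor and for each required $\lambda'$, we estimate $U(s',\lambda')$ by a recursive call with accuracy $E^{-O(A)}$. The induction hypothesis applies to these successors. The recursive accuracy is chosen last, small enough to cover both the error and the union bound over these calls.

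One level thus makes $E^{O(A)}$ simulator calls and recursive calls, and each recursive call replaces $E$ by $E^{O(A)}$. This gives the stated query bound.

*Correctness.* If a segment of $\pi_\theta$ raises an alarm with probability above $\beta$, then all $S$ segments pass with probability at most $\delta$. So, with probability at least $1-\varepsilon'$, all estimates made by the call are accurate and no such policy is accepted. Assume this event.

Every alarm then satisfies the hypothesis of Lemma 5. Hence $\theta^*$ is never removed from $\Theta$. If all $K$ iterations raised an alarm, their hypotheses and tests would contradict Lemma 4. So some $\theta$ is accepted. Since $\theta$ was chosen optimistically,

$$U_\theta(s)\ge U_{\theta^*}(s)\ge U(s,\lambda)-Lh\ge U(s,\lambda)-\alpha.$$

Here the term $Lh$ accounts for the grid in the curve case.

For a fresh segment of the accepted policy, telescoping gives

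$$U_\theta(s)-J=\mathbb E\sum_i\big(U_\theta(s_i)-q_\theta(s_i,a_i)\big).$$

Each summand is at most $G$. Except with probability $\beta+T\delta\le2\beta$, the segment has no alarm and no inaccurate estimate, and then each summand is at most $3\alpha$. Consequently,

$$U_\theta(s)-J\le3\alpha T+2\beta GT=4\alpha T.$$

Both claims now follow from $J\le U(s,\lambda)$ and $\varepsilon'=5\alpha T$. ∎

Finally, we pass from multipliers to the threshold.

*Proof of Theorems 3 and 4.* Put $\zeta=\varepsilon/10$ and $\varepsilon'=\zeta/((k+1)(L+3))$. For each $\lambda$, define a randomized policy $\pi^\lambda$ as follows. It calls Solve at the current state, plays one segment, and repeats until the episode ends.

There are at most $k+1$ segments. By Lemma 6, each loses at most $\varepsilon'+\varepsilon'(L+2)$ in expectation, including the case in which Solve fails. Thus, from $s_0$,

$$\mathit{Payoff}_{\pi^\lambda}-\lambda\,\mathit{Cost}_{\pi^\lambda}\ge U(s_0,\lambda)-\zeta.$$

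Take these policies for a $\zeta$-dense grid in $[0,L]$. Both $U(s_0,\cdot)$ and the scalarized value of a fixed policy are $1$-Lipschitz in $\lambda$. So for every $\lambda\in[0,L]$, one of the policies satisfies

$$\mathit{Payoff}-\lambda(\mathit{Cost}-\Delta)\ge U(s_0,\lambda)+\lambda\Delta-3\zeta\ge V(s_0,\Delta)-3\zeta.$$

By the minimax theorem, some mixture of them has

$$\mathit{Payoff}-L(\mathit{Cost}-\Delta)_+\ge V(s_0,\Delta)-3\zeta.$$

Simulate each policy often enough that, with probability at least $1-\varepsilon/4$, every payoff is estimated within $\zeta/2$ and every cost within $\zeta/(2L)$. Play the mixture that maximizes the estimated left-hand side. When the estimates are accurate, this mixture satisfies

$$\mathit{Payoff}-L(\mathit{Cost}-\Delta)_+\ge V(s_0,\Delta)-\varepsilon/2.$$

Its payoff is then at least $V(s_0,\Delta)-\varepsilon/2$. Payoffs lie in $[-1,1]$, so its excess cost is at most $2.5/L\le\varepsilon/2$. The failure event contributes at most $\varepsilon/2$ to either error. The planner is therefore $\varepsilon$-sound.

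The number of simulated episodes is polynomial in $L/\varepsilon$, and we may assume $k\le T$. Lemma 6 now gives the query bound of Theorem 4. With $k=0$ and $L=5/\varepsilon$, it gives that of Theorem 3. ∎
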